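# Learning Stochastic Shortest Path with Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in recursive Markov decision processes with several exits. These are stochastic shortest path (SSP) problems whose state includes an unbounded call stack. We assume that every step costs at least 1 and that every call can be completed at expected cost at most $B_\star$. Other policies need not terminate.

We determine the best exponent of the number of episodes $K$ in an expected regret bound that is polynomial in the model size $d$. For $B_\star\ge2$ it equals
$$\max\Big\{\frac12,\ \frac{B_\star-1}{B_\star+1}\Big\}.$$
The usual $\mathrm{poly}(d)\,\tilde O(\sqrt K)$ guarantee is therefore attainable when $B_\star\le3$ and impossible when $B_\star>3$. We also show that $\tilde O(\sqrt K)$ regret is attainable on every fixed instance, without knowledge of $B_\star$. For fixed $B_\star>3$ and a fixed number of exits, at least two, the optimal coefficient of $\sqrt K$ is exponential in the number of stack symbols. Both upper bounds come from damped optimistic value iteration, with the damping also applied during execution.

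## 1 Introduction

A recursive Markov decision process (RMDP) is a finite collection of decision procedures that may call one another (Etessami and Yannakakis, 2015). A procedure returns through one of several *exits*, which act as return values. RMDPs describe probabilistic programs and hierarchical tasks of unbounded depth. Minimizing the expected cost until the first call returns is an SSP problem with infinitely many states and an unbounded value function.

Hahn et al. (2022) initiated reinforcement learning for general RMDPs. They proved an efficient PAC guarantee for one exit. For several exits, they proved learnability when all policies terminate in all nearby models and the expected stack height falls. This leaves two questions open. Can a multi-exit RMDP be learned when we know only that *some* policy terminates? If so, is it as easy to learn as a finite SSP of the same description size?

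For positive costs, we show that the answers are yes and no, respectively, and we find the exact regret exponent. The difficulty is that a return value can affect the cost of every pending call. The deeper the stack, the more an agent will pay for a good return value, and it may pay by making the stack deeper still.

Our starting point is the Damped Extended Value Iteration (DEVI) of Min et al. (2022) for linear mixture SSPs. DEVI diverts a small probability $q$ of each imagined transition to the goal, and a doubling schedule sends $q$ to zero. This gives contraction and optimism even when improper policies exist. We divert that probability to a fictitious exit that unwinds the stack, so the damped model is again recursive. We also execute the damping: with probability $q$ per step, the agent stops taking its pending calls into account. We call the algorithm REVIS (**R**estarted **E**xtended **V**alue **I**teration for **S**tacks).

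We prove the following, where $\gamma_B=(B-1)/(B+1)$.

- Given $B\ge\max\{3,B_\star\}$, REVIS has expected regret $\tilde O(d^{1-\gamma_B}K^{\gamma_B}+d)$.
- Without knowledge of $B_\star$, it has expected regret $\tilde O(M\sqrt{dK}+M^2d)$. For fixed $B_\star$ and a fixed number of exits, $M$ is exponential in the number of stack symbols.
- For $B_\star=B>3$ and any $\zeta>0$, every learner suffers regret $\Omega(K^{\gamma_B-\zeta})$ on an instance with two exits, two actions and $O(\log K)$ stack symbols. The same instances show that an exponential coefficient of $\sqrt K$ is necessary.

**Notation.** We write $|w|$ for the length of a word $w$, and $H^2(P,P')=\sum_o(\sqrt{P(o)}-\sqrt{P'(o)})^2$. In upper bounds, $C$ and $O(\cdot)$ hide constants that depend only on $B$, the largest cost $c_{\max}$ and the algorithm's parameter $\gamma$. The notation $\tilde O(\cdot)$ also hides logarithmic factors.

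## 2 Related Work

**Online learning in SSP.** Finite SSPs have minimax regret of order $\sqrt K$ with polynomial coefficients (Cohen et al., 2021; Tarbouriech et al., 2021). The first of these papers cuts episodes into pieces of bounded length, and the second biases the estimated kernel toward the goal. We use versions of both devices. Min et al. (2022) introduced linear mixture SSPs, and Di et al. (2023) obtained nearly minimax bounds for them. All these results require a bounded optimal value function. Adler and Subramanian (2023) bound Bayesian regret in countable average-cost MDPs, under ergodicity assumptions that are uniform over the model class.

**Recursive models.** Single-exit RMDPs with positive rewards can be solved in polynomial time, while basic questions about multi-exit RMDPs are undecidable (Etessami and Yannakakis, 2015; Etessami et al., 2019). In *uncontrolled* pushdown systems, finite expected termination time implies an exponential tail (Brázdil et al., 2015).

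The closest work is Hahn et al. (2022). Besides the PAC results above, they prove that a Q-learning algorithm converges for single-exit and for deterministic multi-exit RMDPs. They allow rewards of either sign but require all policies to be proper. We know of no earlier regret bound for multi-exit RMDPs.

**Heavy tails and second-order bounds.** Bandits with a bounded moment of order $1+\alpha$ have regret of order $K^{1/(1+\alpha)}$ (Bubeck et al., 2013). Our exponent has this form with $\alpha=2/(B-1)$. Here costs are bounded, no such moment is assumed, and the heavy tail is produced by optimal control. Our comparison of true and optimistic trajectories through Hellinger distance follows the approach of Wang et al. (2025).

## 3 Preliminaries

**Recursive SSP.** We use the pushdown form of an RMDP. There are finite sets $Q$ of control states (exits), $\Gamma$ of stack symbols and $\mathcal A$ of actions. A *configuration* is a pair $(p,w)\in Q\times\Gamma^*$, with the top of the stack on the left. Its *height* is $|w|$. A *head* is a configuration of height one.

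Taking action $a$ at $(p,Xw)$ costs $c(p,X,a)$ and produces an outcome $(p',u)\sim P(\cdot\mid p,X,a)$ with $|u|\le2$. The next configuration is $(p',uw)$. The goal is to empty the stack. Put
$$S=|Q||\Gamma|,\qquad D=|Q|(1+|\Gamma|+|\Gamma|^2),\qquad d=S|\mathcal A|D .$$
The transition kernel is linear in the $d$ entries of $P$, so this is a linear mixture SSP on an infinite state space.

**Remark 3.1.** An RMDP takes this form, with the same costs, if $\Gamma$ consists of its nodes and boxes and $Q$ indexes its exits. A move to a call port pushes the box and the entry node. A move to an exit pops the stack and records the exit in the control state. Conversely, a pushdown system is an RMDP with one component, one box per symbol and exit set $Q$.

**Proper policies.** Let $V^\pi(s)$ be the expected cost of emptying the stack from $s$ under policy $\pi$, and let $V^\star=\inf_\pi V^\pi$. A policy is *proper* if its value is finite everywhere.

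**Assumption 3.2.** All costs lie in $[1,c_{\max}]$, and $B_\star:=\max_{p,X}V^\star(p,X)<\infty$.

The first condition measures cost in units of the cheapest step. The second is equivalent to the existence of a proper policy. Indeed, removing symbols one at a time gives $|w|\le V^\star(p,w)\le B_\star|w|$.

**Bellman optimality.** Since costs are nonnegative and $\mathcal A$ is finite, $V^\star$ satisfies the Bellman equation, and some stationary policy is optimal from every configuration (Strauch, 1966).

**Learning objective.** The learner knows $c$ but not $P$, and observes the configurations it visits. Each episode starts at a fixed head $s_{\rm init}$ and lasts until the stack is empty. Episodes cannot be abandoned. The regret is
$$R_K=(\text{total cost of the first }K\text{ episodes})-K\,V^\star(s_{\rm init}).$$

## 4 An Algorithm with Executed Damping

The following informal example shows why optimism needs a modification. Suppose a good exit saves a constant for each pending call. Suppose also that some action pushes a symbol and might produce that exit, but in truth never does. After $h$ failures, a confidence set still allows a success probability of order $(\log h)/h$. Continuing appears to cost $O(h/\log h)$ and to save $\Omega(h)$, so an optimistic agent never stops.

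REVIS avoids this by splitting its interaction into *attempts*. An attempt tries to remove the top symbol and ignores everything below it.

> **Algorithm 1: REVIS.** Input: $\gamma\in[1/2,1)$.
>
> For epochs $j=1,2,\dots$, discard all samples and set
> $$n_j=d2^j,\quad q=2^{-\gamma j},\quad L=\lceil 3q^{-1}\ln(2/q)\rceil,\quad \beta=\ln(2n_j^2L).$$
> Then make $n_j$ attempts, each as follows.
>
> 1. If the stack is empty, start the next episode.
> 2. Form the confidence sets (1) and compute $\pi$ by Algorithm 2.
> 3. Write the current configuration as $(p,Xw_0)$. Hide $w_0$ and set the *local* configuration to $s=(p,X)$.
> 4. Play the action prescribed by $\pi(s)$, record the outcome and update $s$. Toss a coin with success probability $q$.
> 5. Repeat step 4 until the local stack is empty, the coin succeeds, or $L$ steps have been taken.

For $z=(p,X,a)$, let $n(z)$ be the number of samples of $z$ in the current epoch, and let $\hat P_z$ be their empirical distribution. Define
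$$\mathcal C(z)=\Big\{\text{distributions }P':\ \big|\sqrt{P'(o)}-\sqrt{\hat P_z(o)}\big|\le\sqrt{\beta/n(z)}\ \text{ for every outcome }o\Big\}.\tag{1}$$
If $n(z)=0$, then $\mathcal C(z)$ contains all distributions.

### 4.1 Optimistic Planning: Damping toward a Ghost Exit

Given nonempty closed sets $\mathcal C(z)$ and $q\in(0,1)$, the *damped model* has control states $Q\cup\{\bot\}$. We call $\bot$ the ghost.

- At a head $(p,X)$ with $p\in Q$, the controller chooses an action $a$ and a distribution $P'\in\mathcal C(p,X,a)$. It pays $c(p,X,a)$ and draws $(p',u)\sim P'$. Then $p'$ is replaced by $\bot$ with probability $q$.
- In state $\bot$, each step costs 1, pops a symbol and stays in $\bot$.

Write $\tilde V$ for the optimal value of this model and $\tilde V^\pi$ for the value of $\pi$.

> **Algorithm 2: DEVI with a ghost exit.** Input: $\mathcal C$ and $q$.
>
> Set $V^{(0)}(p,w)=|w|$. Keeping the value 0 at empty stacks, iterate
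> $$V^{(i+1)}(p,Xw)=\min_{a,\ P'\in\mathcal C(p,X,a)}\Big\{c(p,X,a)+\sum_{p',u}P'(p',u)\big[(1-q)V^{(i)}(p',uw)+q|uw|\big]\Big\}\tag{2}$$
> for $\ell=\lceil q^{-1}\ln(2(c_{\max}+1)/q^3)\rceil$ rounds. Return the stationary policy $\pi$ that is greedy for $V^{(\ell)}$.

Each value $\pi(s)$ is computed on demand by a finite look-ahead, which may take time exponential in $\ell$.

### 4.2 Executing the Damping: Hiding the Stack

The real environment has no ghost. When the coin succeeds, the local symbols remain on the real stack and later attempts must remove them. Those attempts hide the symbols beneath their own, so they have no reason to pay for a good exit. We will show that the expected number of leftover symbols per attempt tends to zero on average.

## 5 Regret Bounds of REVIS

### 5.1 Upper Bound: Polynomial Dependence on the Model Size

**Theorem 5.1.** Under Assumption 3.2, let $B\ge\max\{3,B_\star\}$. With $\gamma=\gamma_B$, REVIS satisfies, for every $K$,
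$$\mathbb E[R_K]=\tilde O\big(d^{1-\gamma_B}K^{\gamma_B}+d\big).$$

For $B_\star\le3$ this gives $\tilde O(\sqrt{dK}+d)$.

### 5.2 Upper Bound: Square-Root Regret on Every Instance

**Theorem 5.2.** Under Assumption 3.2, let $B=B_\star$. With $\gamma=1/2$, REVIS satisfies, for every $K$,
$$\mathbb E[R_K]=\tilde O\big(M\sqrt{dK}+M^2d\big),\qquad M=4^{\,S(33B)^{|Q|+1}}.$$

**Remark 5.3.** This version of the algorithm does not use $B_\star$. The bound depends on $P$ only through $B_\star$. In particular, it does not involve the smallest positive transition probability.

## 6 Lower Bound

**Theorem 6.1.** Fix $B>3$ and $0<\zeta<\gamma_B-1/2$. There are $\Lambda>1$ and $c_0>0$, depending only on $B$ and $\zeta$, with the following property. For every $m\ge1$, every $K\ge\Lambda^m$ and every learner, some instance with unit costs, $|Q|=|\mathcal A|=2$, $|\Gamma|=2m+6$ and $B_\star=B$ has
$$\mathbb E[R_K]\ge c_0\,\Lambda^{m(\gamma_B-1/2-\zeta)}\sqrt K .$$

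**Corollary 6.2.** Fix $B\ge2$ and $c_{\max}$, and consider the instances with $B_\star\le B$.

1. The infimum of the exponents $\gamma'$ for which some learner guarantees $\mathbb E[R_K]\le\mathrm{poly}(d)K^{\gamma'}$ is $\max\{1/2,\gamma_B\}$.
2. Let $B>3$, and fix $|Q|\ge2$ and $|\mathcal A|\ge2$. For large $|\Gamma|$ and $K\ge\Lambda^{|\Gamma|}$, the minimax regret is $2^{\Theta(|\Gamma|)}\sqrt K$ up to logarithmic factors in $K$.

*Proof.* The upper bounds are Theorems 5.1 and 5.2. For $B>3$, take $m=\lfloor\log_\Lambda K\rfloor$ in Theorem 6.1. This gives regret $\Omega(K^{\gamma_B-\zeta})$ with $d=O(\log^3K)$. For $2\le B\le3$, Min et al. (2022) prove an $\Omega(\sqrt K)$ lower bound on unit-cost SSPs with one non-goal state, which is the case $|Q|=|\Gamma|=1$. For part 2, pad the instances of Theorem 6.1 with duplicate actions, control states and symbols. ∎

## 7 Overview of the Proof Technique

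### 7.1 A Master Theorem

The regret is governed by the expected *area* $\mathbb E\sum_tc_th_t$ of an imagined run, where $c_t$ and $h_t$ are the cost and height at step $t$. Let $\Phi_B(q)\ge1$ be the supremum of this area over:

- damped models with damping $q$ and $\tilde V\le B$ at all heads;
- deterministic stationary policies with $\tilde V^\pi\le\tilde V+1$ at all configurations;
- starting heads.

**Theorem 7.1.** Under Assumption 3.2, let $B\ge B_\star$, $\gamma\in[1/2,1)$ and $M\ge1$. Suppose that $\Phi_B(q)\le Mq^{1/\gamma-2}\ln(e/q)$ for all $q\in(0,1)$. Then REVIS completes every episode almost surely, and
$$\mathbb E[R_K]\le C\big(Md^{1-\gamma}K^\gamma+M^{1/(1-\gamma)}d\big)\,\big(\ln (dMK)\big)^{3/(1-\gamma)} .$$

### 7.2 Proof Sketch of the Upper Bounds

**Analysis of DEVI.** The ghost removes symbols as cheaply as any real policy could, so damping preserves optimism.

**Lemma 7.2.** The output of Algorithm 2 satisfies $\tilde V^\pi\le\tilde V+q$ everywhere. If $P(\cdot\mid z)\in\mathcal C(z)$ for all $z$, then $\tilde V\le V^\star$ on $Q\times\Gamma^*$.

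**Regret decomposition.** An imagined attempt leaves $O(q\Phi_B(q))$ symbols in expectation, and its cost has second moment $O(\Phi_B(q))$. Transferring these estimates to the real environment costs $\tilde O(d/q)$ per epoch. An epoch of $n_j$ attempts thus contributes $\tilde O(n_jq\Phi_B(q)+d/q)$, and our choice of $q$ balances the two terms.

**Bounding the area.** This is the main new estimate.

**Lemma 7.3.** For all $q\in(0,1)$:

(a) If $B\ge3$ and $\alpha=2/(B-1)$, then $\Phi_B(q)\le Cq^{\alpha-1}\ln(e/q)$.

(b) If $B\ge1$, then $\Phi_B(q)\le24(B+1)\,4^{S(33B)^{|Q|+1}}$.

For (a), a good exit at height $h$ is worth at most about $(B-1)h$, while each additional level costs a push and a pop. These two facts give the tail exponent $2/(B-1)$.

For (b), suppose a nearly optimal call has cost comparable to its height. It must then obtain an exit distribution that much cheaper calls cannot approximate. Exit distributions lie in a simplex of fixed dimension, so this can happen at only boundedly many dyadic scales of height.

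Since $1/\gamma_B-2=\alpha-1$, Theorem 7.1 and part (a) give Theorem 5.1. Theorem 7.1 with $\gamma=1/2$ and part (b) give Theorem 5.2. The appendices contain the full proofs.

## 8 Conclusions

Recursive SSPs with positive costs are learnable whenever a proper policy exists, and the optimal polynomial-size regret exponent has a transition at $B_\star=3$. Our results concern expected regret and do not give a polynomial-time algorithm. The coefficient in Theorem 5.2 is doubly exponential in the number of exits, and we do not know whether this is necessary.

## A Proof of Lemma 7.2

In the damped model, every policy takes at most $1/q$ non-ghost steps in expectation, so every policy is proper. Along a run from $(p,w)$,
$$\sum_tc_t=|w|+\sum_t(c_t+h_{t+1}-h_t).$$
The summands on the right vanish at ghost steps and otherwise lie in $[0,c_{\max}+1]$. Hence $\tilde V^\pi(p,w)-|w|$ is the value of $\pi$ in a discounted problem with discount $1-q$ and one-step costs in $[0,c_{\max}+1]$. In particular, every policy satisfies
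$$\tilde V^\pi(p,X)\le1+(c_{\max}+1)/q\le\bar\tau:=(c_{\max}+2)/q.\tag{3}$$

After subtracting the height, (2) is value iteration for this discounted problem, started at zero. Thus $\|V^{(\ell)}-\tilde V\|_\infty\le e^{-q\ell}(c_{\max}+1)/q$. A policy that is greedy for a function with uniform error $\varepsilon$ loses at most $2\varepsilon/q$ (Singh and Yee, 1994). By the choice of $\ell$, this loss is at most $q$.

For optimism, note that $V^{(0)}\le V^\star$. If $V^{(i)}\le V^\star$, the square bracket in (2) is at most $V^\star(p',uw)$. Choosing $P'=P$ and applying the Bellman equation gives $V^{(i+1)}\le V^\star$. Now let $i\to\infty$. ∎

## B Proof of Lemma 7.3

Fix a damped model, a policy $\pi$ and a starting head as in the definition of $\Phi_B(q)$.

### B.1 Decomposition into Calls

The whole run is the *call at depth* 1. For $h\ge2$, a call at depth $h$ begins whenever the height rises from $h-1$ to $h$, and ends when it next equals $h-1$. Define:

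- $U_h$, the expected number of calls at depth $h$;
- $W_h$, the expected cost of all steps taken at heights at least $h$;
- $\tau_h$, the supremum over configurations of height $h$ of the expected cost under $\pi$ of reaching height $h-1$.

The area equals $\sum_{h\ge1}W_h$, and $W_1\le B+1$. Calls at depth $h$ partition the steps at heights at least $h$. The steps at height exactly $h$ include one pop for each call at depth $h$ and one push for each call at depth $h+1$. Therefore
$$W_h\le\tau_hU_h,\qquad W_h-W_{h+1}\ge U_h+U_{h+1}.\tag{4}$$
In particular,
$$W_{h+1}\le(1-1/\tau_h)W_h.\tag{5}$$

### B.2 The Cost of One Call

A policy started at the head $(p,X)$ has an expected cost $g$ and a distribution $\mu$ of its final control state. For $v\in\mathbb R^{Q\cup\{\bot\}}$, let
$$F_{p,X}(v)=\inf\{g+\langle\mu,v\rangle\},$$
where the infimum is over all policies. Concatenating policies gives
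$$\tilde V(p,Xw)\le F_{p,X}\big(\tilde V(\cdot,w)\big).$$
By induction, $|w|\le\tilde V(r,w)\le B|w|$ for all $r$ and $w$.

Fix a configuration $(p,Xw)$ of height $h$, and put $v(r)=\tilde V(r,w)-(h-1)$. Then $0\le v\le(B-1)(h-1)$ and $v(\bot)=0$. Let $(g,\mu)$ be the cost and exit distribution of the call that $\pi$ makes from this configuration. The call does not alter $w$, so
$$g+\langle\mu,\tilde V(\cdot,w)\rangle\le\tilde V^\pi(p,Xw)\le\tilde V(p,Xw)+1.$$
Subtracting $h-1$ gives
$$g+\langle\mu,v\rangle\le F_{p,X}(v)+1.\tag{6}$$
Since $F_{p,X}(v)\le B+\max_rv(r)$, we obtain
$$\tau_h\le t_h:=(B-1)h+2.\tag{7}$$

The pair $(g,\mu)$ is also attainable from the head $(p,X)$, by acting as if $w$ lay beneath it. Thus $F_{p,X}(2v)\le g+2\langle\mu,v\rangle$. Together with (6), this gives
$$g\le2F_{p,X}(v)-F_{p,X}(2v)+2.\tag{8}$$

### B.3 Proof of Part (a)

Let $u_h=W_h/t_h$. By (4) and (7), we have $u_h\le U_h$ and $t_hu_h-t_{h+1}u_{h+1}\ge u_h+u_{h+1}$. Since $\alpha\le1$,
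$$u_{h+1}\le\frac{t_h-1}{t_{h+1}+1}\,u_h=\Big(1-\frac{1+\alpha}{h+1+3\alpha/2}\Big)u_h\le e^{-(1+\alpha)/(h+3)}u_h .$$
As $u_1\le1$, it follows that $u_h\le(4/(h+3))^{1+\alpha}$. Hence
$$W_h\le16(B+1)h^{-\alpha}.$$

Let $h_*=\lceil1/q\rceil$. By (3), $\tau_h\le\bar\tau$ for all $h$, so (5) gives $\sum_{h\ge h_*}W_h\le\bar\tau W_{h_*}$. Consequently,
$$\sum_hW_h\le16(B+1)\big[h_*^{1-\alpha}(1+\ln h_*)+\bar\tau h_*^{-\alpha}\big]\le Cq^{\alpha-1}\ln(e/q).\qquad∎$$

### B.4 Proof of Part (b)

For a head with $p\in Q$ and for $x\in[0,B]^Q$, extended by $x(\bot)=0$, define
$$f_k(x)=2^{-k}F_{p,X}(2^kx)=\inf\{2^{-k}g+\langle\mu,x\rangle\},\qquad k\ge0.$$
These functions take values in $[0,2B]$, are nonincreasing in $k$, and are 1-Lipschitz in the supremum norm.

Call a scale $k\ge1$ *bad* if $k\le3$, or if $f_k(x)-f_{k+1}(x)>3/32$ for some head and some $x$. In the second case, round the coordinates of $x$ down to multiples of $1/32$. The drop at this grid point exceeds $1/32$. By monotonicity, each head and grid point has at most $64B$ such drops. The number $N$ of bad scales therefore satisfies
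$$N\le3+64BS(32B+1)^{|Q|}\le3+2S(33B)^{|Q|+1}.$$

Suppose $k$ is not bad and $2^{k-1}<h\le2^k$. Apply (8) with $x=2^{-k}v$. Since a call in state $\bot$ costs 1, we get
$$\tau_h\le2^{k+1}\cdot\tfrac3{32}+2\le\tfrac5{16}\,2^k .$$
Applying (5) at these $2^{k-1}$ heights gives
$$W_{2^k+1}\le e^{-8/5}W_{2^{k-1}+1}\le\tfrac14W_{2^{k-1}+1}.$$
At bad scales we use only that $W_h$ is nonincreasing. Thus $W_{2^k+1}\le4^{-\max\{k-N,0\}}W_1$ for all $k\ge0$, and
$$\sum_hW_h\le W_1\Big(1+\sum_{k\ge0}2^k4^{-\max\{k-N,0\}}\Big)=3\cdot2^NW_1 .$$
Substitute the bounds on $N$ and $W_1$. ∎

## C Proof of Theorem 7.1

Let REVIS run indefinitely and number its attempts $i=1,2,\dots$. Attempt $i$ starts at the local head $s_i$, costs $G_i$, and ends with $Y_i$ symbols on its local stack. Write $\mathbb E_i$ for expectation given the history before this attempt.

### C.1 One Attempt

Use the parameters of the current epoch, and put $\Phi=\Phi_B(q)$ and $R=c_{\max}(L+1)$. Then $G_i,Y_i\le R$ and $1/q\le R$. Call the attempt *valid* if all its confidence sets contain the true distributions.

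Fix a valid attempt. Let $\mathbb P$ be the law of its outcomes and coins. Let $\tilde{\mathbb P}$ be the corresponding law when outcomes are drawn from the distributions chosen by $\pi$. Under $\tilde{\mathbb P}$, the attempt is an initial segment of a run of $\pi$ in the damped model. By Lemma 7.2, that run has area at most $\Phi$, and
$$\tilde{\mathbb E}G_i\le V^\star(s_i)+q.$$

Let $J$ be the total cost of the run. Then $G_i,Y_i\le J$, and
$$\tilde{\mathbb E}J^2\le2\tilde{\mathbb E}\sum_tc_t\sum_{t'\ge t}c_{t'}\le2\tilde{\mathbb E}\sum_tc_t(Bh_t+1)\le2(B+1)\Phi.$$

Symbols are left over only if a coin succeeds or the first $L$ coins all fail. Since $h_{t+1}\le2h_t$, $L+1\le8/q^2$ and $(1-q)^L\le q^3/8$,
$$\tilde{\mathbb E}Y_i\le2q\,\tilde{\mathbb E}\sum_th_t+(L+1)(1-q)^L\le3q\Phi.$$

Define $e_i=(2B+5)q\Phi+2RH^2(\mathbb P,\tilde{\mathbb P})$ for a valid attempt, and $e_i=R$ otherwise. This quantity is determined by the history before the attempt. Lemma E.1 yields
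$$\mathbb E_iG_i\le V^\star(s_i)+e_i,\qquad\mathbb E_iY_i\le e_i.\tag{9}$$

### C.2 One Epoch

Condition on the history before epoch $j$.

**Invalid attempts.** For the mean $\hat p$ of $n$ Bernoulli($p$) samples, the Chernoff bound and the inequality $\mathrm{KL}\ge H^2$ give
$$\Pr\big(|\sqrt{\hat p}-\sqrt p|>\sqrt{\beta/n}\big)\le2e^{-\beta}.$$
Take a union bound over the $d$ entries of $P$ and the sample sizes up to $n_jL$. Each attempt is then invalid with probability at most $2dn_jLe^{-\beta}=d/n_j$. So invalid attempts contribute at most $dR$ to $\mathbb E\sum_ie_i$.

**Valid attempts.** Let $n_i(z)$ be the count before attempt $i$, let $n_i^+(z)=\max\{1,n_i(z)\}$, and let $\nu_i(z)$ be the number of visits to $z$ during the attempt. Any two members of $\mathcal C(z)$ satisfy $H^2\le4D\beta/n_i^+(z)$. By Lemma E.2,
$$H^2(\mathbb P,\tilde{\mathbb P})\le56D\beta\ \mathbb E_i\sum_z\min\{1,\nu_i(z)/n_i^+(z)\}.$$
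For each $z$, at most one attempt has $n_i(z)=0<\nu_i(z)$. For attempts with $n_i(z)\ge1$, use $\min\{1,y\}\le2\ln(1+y)$ and telescope. Summing over the epoch gives
$$\sum_i\min\{1,\nu_i(z)/n_i^+(z)\}\le1+2\ln(n_jL).$$

Combining the two cases,
$$\mathbb E\sum_{i\in\text{epoch }j}e_i\le(2B+5)n_jq\Phi+dR+112\,dR\beta\big(1+2\ln(n_jL)\big)\le CMd\,2^{\gamma j}\ln^3(d2^j).\tag{10}$$
The last step uses the hypothesis on $\Phi_B$ and the identity $n_jq^{1/\gamma-1}=d2^{\gamma j}=d/q$.

### C.3 Bounding the Number of Attempts

Let $n$ be the attempt that completes episode $K$, with $n=\infty$ if there is none. Fix an integer $\bar n$, and put $n'=\min\{n,\bar n\}$ and $\mathcal E=\mathbb E\sum_{i\le n'}e_i$.

Each episode supplies one symbol, and attempt $i$ replaces one symbol by $Y_i$ symbols. Hence $n'\le K+\sum_{i\le n'}Y_i$. The event $\{i\le n'\}$ is known before attempt $i$, so (9) gives
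$$\mathbb En'\le K+\mathcal E.\tag{11}$$

Let $x=2+2\mathbb En'/d$. Epoch $j$ begins after $d(2^j-2)$ attempts. By Markov's inequality, it begins by attempt $n'$ with probability at most $\min\{1,x2^{-j}\}$. Whether it does is known at the start of the epoch. Thus (10) gives
$$\mathcal E\le CMd\sum_{j\ge1}\min\{1,x2^{-j}\}\,2^{\gamma j}\ln^3(d2^j)\le CMd\,x^\gamma\ln^3(dx).\tag{12}$$

By (11) and (12), either $x\le4+4K/d$ or $x^{1-\gamma}\le CM\ln^3(dx)$. In the second case $\ln x=O(\ln(dM))$. In both cases,
$$x\le C\Big(1+K/d+\big(M\ln^3(dM)\big)^{1/(1-\gamma)}\Big).$$
Substituting this into (12) bounds $\mathcal E$ by the expression in Theorem 7.1, uniformly in $\bar n$. Let $\bar n\to\infty$. By monotone convergence, $\mathbb En<\infty$, and both (11) and the bound on $\mathcal E$ hold with $n'=n$.

Exactly $K$ of the first $n$ attempts begin an episode, and these start at $s_{\rm init}$. The others have $V^\star(s_i)\le B$. By (9) and (11),
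$$\mathbb E[R_K]\le B(\mathbb En-K)+\mathcal E\le(B+1)\mathcal E.\qquad∎$$

## D Proof of the Lower Bound

**Parameters.** Let $\alpha=2/(B-1)$. For $\eta\in(0,1/2)$ and small $\xi>0$, put
$$a=\frac{\alpha+2\eta}{(1-\eta)^2},\quad b=1+\xi,\quad\sigma=\frac{1-a\xi}{b},\quad\rho=1-e^{-\eta^2/(2\xi)},\quad\Lambda=\frac1\sigma .$$
As $\xi\to0$, the ratio $\ln(b\rho)/\ln\Lambda$ tends to $1/(1+a)$. This limit tends to $\gamma_B$ as $\eta\to0$. We can therefore fix $\eta$, and then $\xi<1/a$, so that
$$b\rho\ge\Lambda^{\gamma_B-\zeta}.\tag{13}$$
Finally, let $\ell_i=b^i$ and $\omega=(B-3)/(2B-2)$.

**The instances.** All costs are 1, and the control states are *fast* and *slow*. The control state changes only where stated. In state fast, every symbol is popped at once. In state slow, a filler symbol $Z$ is popped with probability $1/B$ and otherwise stays.

An *arm* with parameter $\theta\in[1-\eta,1-\eta/2]$ has symbols $X_{-1},X_0,\dots,X_m$. In state slow they behave as follows.

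- Under either action, $X_{-1}$ becomes $X_{-1}Z$ with probability $\omega$, and becomes $X_0$ otherwise.
- For $0\le i<m$, the action *quit* pops $X_i$. The action *go* has the following outcomes.

| Outcome | Probability |
|---|---|
| (slow, $X_iZ$) | $1-1/\ell_i$ |
| (slow, $X_{i+1}Z$) | $\sigma/\ell_i$ |
| (fast, $X_iZ$) | $(1-\sigma)/\ell_i$ |

- Under either action, $X_m$ is popped, and the state becomes fast with probability $\theta$.

There are two arms with disjoint symbols. At $s_{\rm init}=(\text{slow},I)$, the action selects an arm and replaces $I$ by that arm's $X_{-1}$. Thus $|\Gamma|=2m+6$. Every policy terminates almost surely.

Quitting at $X_0$ shows that $V^\star(s_{\rm init})\le3+(B+1)\omega/(1-\omega)=B$ and $V^\star(\text{slow},X_{-1})\le B-1$. The head (slow, $Z$) has value $B$, and all other heads have value 1. Hence $B_\star=B$.

**Step 1: quitting is suboptimal on a deep stack.** Consider (slow, $X_iZ^h$) with $0\le i<m$. Quitting costs $1+Bh$. If the agent never quits, the expected number of further pushes is at most
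$$\bar N=\sum_{k\ge i}\sigma^{k-i}\ell_k=\frac{\ell_i}{a\xi}.$$
Each filler is then removed at expected cost at most $1+\eta(B-1)$. So never quitting costs at most $1+\bar N+(h+\bar N)(1+\eta(B-1))$. This is strictly less than $1+Bh$ whenever $(1-\eta)h>(\alpha+\eta)\bar N$. By the choice of $a$, every optimal policy therefore plays go when
$$h\ge(1-\eta)\ell_i/\xi.\tag{14}$$

**Step 2: the last symbol affects the value.** Generate a run of an arm from the following independent variables:

- the number of fillers pushed by $X_{-1}$;
- geometric stage lengths $T_0,\dots,T_{m-1}$ with means $\ell_0,\dots,\ell_{m-1}$;
- $m$ coins with success probability $\sigma$, which decide whether each stage leads to the next.

For $1\le i\le m$, let
$$A_i=\Big\{\sum_{k<i}T_k\ge\frac{\ell_i-1}{\xi}-\frac{\eta\ell_i}{\xi}\Big\}.$$
The sum has mean $(\ell_i-1)/\xi$, and $\sum_{k<i}\mathbb ET_k^2\le2\sum_{k<i}\ell_k^2\le\ell_i^2/\xi$. A sum of independent nonnegative variables falls $y$ below its mean with probability at most $\exp(-y^2/(2\sum_k\mathbb ET_k^2))$ (Maurer, 2003). Hence $\Pr(A_i)\ge\rho$. Increasing events of independent variables are positively correlated (Harris, 1960), so $\Pr(\bigcap_iA_i)\ge\rho^m$.

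Suppose that all $A_i$ hold, all $m$ coins succeed, and $X_{-1}$ pushes at least $1/\xi$ fillers. This has probability at least $\omega^{\lceil1/\xi\rceil}(\sigma\rho)^m$. On this event, (14) holds throughout every stage. An optimal policy then reaches $X_m$ with at least $(1-\eta)b^m/\xi$ fillers beneath it.

Let $\theta_0=1-\eta$ and $0<\varepsilon\le\eta/2$. Run an optimal policy for an arm with parameter $\theta_0$ on an arm with parameter $\theta_0+\varepsilon$. Its expected cost falls by $\varepsilon(B-1)$ for each filler present on reaching $X_m$. The optimal values of the two arms therefore differ by
$$\Delta\ge c_1\varepsilon(\sigma b\rho)^m,\tag{15}$$
where $c_1>0$ depends only on $B$ and $\zeta$.

**Step 3: the better arm is hard to identify.** Take $\varepsilon=\eta/(4\sqrt{K\sigma^m})$, which is at most $\eta/4$ because $K\ge\Lambda^m$. For $r\in\{1,2\}$, let instance $r$ give arm $r$ the parameter $\theta_0+\varepsilon$ and the other arm $\theta_0$.

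The two instances differ only at the heads (slow, $X_m$). Under any learner, an episode visits such a head at most once, and does so with probability at most $\sigma^m$. Each visit contributes at most $4\varepsilon^2/\eta$ to the KL divergence. By the chain rule, the divergence between the two laws of the $K$-episode history is at most $4K\sigma^m\varepsilon^2/\eta\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

In each episode, the probabilities of selecting the worse arm in the two instances therefore sum to at least $3/4$. The conditional expected regret of an episode is nonnegative, and is at least $\Delta$ when the worse arm is selected. By (13) and (15), one of the two instances has
$$\mathbb E[R_K]\ge\tfrac38K\Delta\ge c_0(\sqrt\sigma\,b\rho)^m\sqrt K\ge c_0\Lambda^{m(\gamma_B-1/2-\zeta)}\sqrt K.\qquad∎$$

## E Auxiliary Lemmas

Both lemmas are variants of known Hellinger inequalities; see Wang et al. (2025) for the first, and Jayram (2009) and Foster et al. (2024) for the second. We prove the forms used above. Throughout, $\mathbb P$ and $\tilde{\mathbb P}$ are laws on a finite set and $H^2=H^2(\mathbb P,\tilde{\mathbb P})$.

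**Lemma E.1.** If $0\le\psi\le R$ and $q>0$, then $\mathbb E\psi\le\tilde{\mathbb E}\psi+q\,\tilde{\mathbb E}\psi^2+(R+1/q)H^2$.

*Proof.* By Cauchy–Schwarz,
$$\mathbb E\psi-\tilde{\mathbb E}\psi=\sum\psi\big(\sqrt{\mathbb P}-\sqrt{\tilde{\mathbb P}}\big)^2+2\sum\psi\sqrt{\tilde{\mathbb P}}\big(\sqrt{\mathbb P}-\sqrt{\tilde{\mathbb P}}\big)\le RH^2+2H\sqrt{\tilde{\mathbb E}\psi^2}.$$
Apply the AM–GM inequality to the last term. ∎

**Lemma E.2.** Let $\mathbb P$ and $\tilde{\mathbb P}$ be laws of a sequence $(o_1,\dots,o_L)$, generated by history-dependent kernels $P_t$ and $\tilde P_t$. With $H_t^2=H^2(P_t,\tilde P_t)$,
$$H^2\le14\,\mathbb E\min\Big\{1,\sum_{t\le L}H_t^2\Big\}.$$

In Appendix C, $o_t$ consists of the outcome and the coin at step $t$. The sequence is padded with a dummy symbol after the attempt ends.

*Proof.* Let $\delta$ be the expectation on the right. Put $\Xi_0=1$ and $\Xi_t=\prod_{k\le t}\sqrt{\tilde P_k(o_k)/P_k(o_k)}$. Under $\mathbb P$, the process $\Xi_t^2$ is a supermartingale, and
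$$\mathbb E[\Xi_t\mid o_1,\dots,o_{t-1}]=\Xi_{t-1}(1-H_t^2/2),\qquad H^2=2(1-\mathbb E\Xi_L).$$

Let $\kappa$ be the first $t\in\{0,\dots,L-1\}$ at which $\Xi_t\ge2$ or $\sum_{k\le t+1}H_k^2>1$. Set $\kappa=L$ if there is none. This is a stopping time, and
$$1-\mathbb E\Xi_\kappa=\tfrac12\mathbb E\sum_{t\le\kappa}\Xi_{t-1}H_t^2\le\delta,\qquad\mathbb E(\Xi_\kappa-1)^2\le2(1-\mathbb E\Xi_\kappa)\le2\delta.$$

On $\{\kappa<L\}$ there are two cases. If $\Xi_\kappa\ge2$, then $\Xi_\kappa\le2(\Xi_\kappa-1)^2$. Otherwise $\Xi_\kappa<2$ and $\sum_{t\le L}H_t^2>1$, an event of probability at most $\delta$. Hence $\mathbb E[\Xi_\kappa\mathbf 1\{\kappa<L\}]\le4\delta+2\delta$. It follows that $\mathbb E\Xi_L\ge\mathbb E\Xi_\kappa-6\delta\ge1-7\delta$, so $H^2\le14\delta$. ∎
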